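# Exceptional Families of Elements for Random Functions: A Universal Solvability Threshold for the Generalized Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cottle–Dantzig complementarity problem with vertical block matrix $\mu B-A/\sqrt n$, where $B$ repeats the variable $x_j$ in every row of block $j$. The block sizes are bounded and have limiting proportions. The entries of $A$ are independent and identically distributed, with mean 0, variance 1 and finite fourth moment. We find an explicit threshold $\mu_c$ that depends only on the block sizes. If $\mu>\mu_c$, then with probability tending to one the problem has no exceptional family of elements and is solvable, simultaneously for all constant terms and all continuous perturbations of small linear growth. If $0<\mu<\mu_c$ and a positive proportion of the blocks have at least two rows, then with probability tending to one the problem with constant term $(-1,\dots,-1)$ has no solution. For the ordinary linear complementarity problem $\mu_c=1/\sqrt2$, and unsolvability below $\mu_c$ is proved after an arbitrarily small rank-one perturbation. Applications to fixed points and to Lotka–Volterra equilibria are given.

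**Key words:** Exceptional family of elements, Vertical complementarity problem, Random matrix, Universality

## 1. Introduction

Exceptional families of elements go back to Smith [18] and to Isac, Bulavski and Kalashnikov [10]. A complementarity problem with a continuous function has either a solution or such a family. Isac and Carbone [11] excluded exceptional families by their condition $(\theta)$, which extends Karamardian's condition. They applied the method to perturbations of coercive operators, to fixed points, and to the vertical problem of Cottle and Dantzig [4]. In their linear applications the matrix is still copositive or of class $P_0$. It is natural to ask how far the method reaches outside these classes, and whether it stops before solvability does.

We answer both questions for large matrices with independent entries. Consider the vertical block matrix $M=\mu B-A/\sqrt n$ of the abstract. Let $\pi_l$ be the limiting proportion of blocks with $l$ rows, $1\le l\le m$, and put

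$$\mu_c^2=\sum_{l=1}^m\pi_l\,\mathbf E\max(0,Z_1,\dots,Z_l)^2, \tag{1}$$

where the $Z_i$ are independent standard normal variables. For $\mu>\mu_c$ we prove that condition $(\theta)$ holds with probability tending to one, and that it survives all continuous perturbations of small linear growth (Theorem 8). For $0<\mu<\mu_c$ and $\pi_1<1$, solvability itself fails for an explicit constant term (Theorem 9). Thus no existence theorem valid for all constant terms can improve on the threshold reached by condition $(\theta)$. When $\pi_1=1$, our converse needs an arbitrarily small rank-one perturbation of $M$.

For square matrices $\mu_c=1/\sqrt2$, whereas Proposition 9 of [11], applied to the given splitting of $M$, requires $\mu>2$. Clenet, Massol and Najim [3] proved solvability for $\mu>\sqrt2$, where $M$ is positive definite. The distribution of the solution was determined for related models, in the positive definite range, in [1, 8]. The value $1/\sqrt2$ was predicted for Lotka–Volterra systems by methods of statistical physics [2, 6], and simulations in [3] suggest that the law of the entries is irrelevant. We know of no earlier sharp threshold for vertical problems.

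For Gaussian data, solutions can be counted by the Kac–Rice formula [5, 16]. Huang and Sellke [9] used such counts to exclude approximate critical points of Gaussian functions. The formula is not available for discrete entries such as $\pm1$. We replace it by an estimate of the volume of the set of approximate solutions (Proposition 5). We treat the large coordinates of a vector separately, as is usual in the study of smallest singular values [17].

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for a vector of ones, and $\varphi,\Phi$ for the standard normal density and distribution function. For $f:\mathbf R^n_+\to\mathbf R^n$, the problem $NCP(f)$ asks for $x\ge0$ with $f(x)\ge0$ and $\langle x,f(x)\rangle=0$.

DEFINITION 1. A point $x\in\mathbf R^n_+\setminus\{0\}$ is an *exceptional element* for $f$ if it solves $NCP(f+t\,\mathrm{Id})$ for some $t>0$, that is, if $(-f(x))_+=tx$. An *exceptional family* is a family $\{x^r\}_{r>0}$ of exceptional elements with $\|x^r\|\to\infty$. It is *regular* if $\|x^r\|=r$.

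THEOREM (Alternative theorem [11, Theorem 1]). *If $f$ is continuous, then $NCP(f)$ has a solution or $f$ has a regular exceptional family.*

Condition $(\theta)$ of [11] requires that for every $x\ge0$ of sufficiently large norm there be $y\ge0$ with $\|y\|<\|x\|$ and $\langle x-y,f(x)\rangle\ge0$. For the next observation compare [12].

PROPOSITION 1. *If $f$ is continuous and its exceptional elements form a bounded set, then $f$ satisfies condition $(\theta)$ and $NCP(f)$ is solvable.*

*Proof.* Suppose that no suitable $y$ exists for some $x\ne0$. Then $\langle x,f(x)\rangle<0$, and $x$ minimizes $\langle\cdot,f(x)\rangle$ on $\{y\ge0:\|y\|\le\|x\|\}$. Hence $x$ is a positive multiple of $(-f(x))_+$, so it is exceptional. Solvability follows from the alternative theorem. □

We now describe the model. Fix $m$. For each $n$ let $m_1,\dots,m_n\in\{1,\dots,m\}$ be deterministic block sizes, and assume that the proportion of blocks of size $l$ tends to $\pi_l$. Put $N=\sum m_j\le mn$ and write $y\in\mathbf R^N$ as $(y^1,\dots,y^n)$, with $y^j\in\mathbf R^{m_j}$. Define

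$$\psi(y^j)=\max(0,y^j_1,\dots,y^j_{m_j}),\qquad \Psi(y)=(\psi(y^j))_j .$$

The map $\Psi$ is positively homogeneous and 1-Lipschitz. We use the same symbol for any subset of the blocks.

**Standing assumption.** The entries of the $N\times n$ matrix $A$ are independent copies of a fixed random variable $a$ with $\mathbf Ea=0$, $\mathbf Ea^2=1$ and $\mathbf Ea^4<\infty$.

Put $W=A/\sqrt n$, $(Bx)^j_i=x_j$ and $M=\mu B-W$, where $\mu>0$. For continuous $T:\mathbf R^n_+\to\mathbf R^N$ let

$$f_T(x)_j=\min_{1\le i\le m_j}\,(Mx+T(x))^j_i .$$

For $t\ge0$, a coordinatewise check shows that

$$x\text{ solves }NCP(f_T+t\,\mathrm{Id})\iff(\mu+t)x=\Psi(Wx-T(x)). \tag{2}$$

For $I,S\subset\{1,\dots,n\}$, the submatrix $W_{IS}$ consists of the $N_I$ rows in the blocks of $I$ and the columns in $S$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

We use the following classical facts.

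**(F1)** [20] Consider a $p\times n$ matrix whose entries are independent copies of a centered variable with variance $\sigma^2$ and finite fourth moment. If $p/n\to c>0$, its norm divided by $\sqrt n$ tends to $\sigma(1+\sqrt c)$ in probability. In particular, w.h.p. $\|W\|\le C_0:=2+\sqrt m$.

**(F2)** (Talagrand; see [13].) If $F$ is a convex 1-Lipschitz function of independent variables in $[-L,L]$, then $\mathbf P(|F-\mathbf EF|>t)\le Ce^{-ct^2/L^2}$, with absolute constants $C,c>0$.

**(F3)** [13] If $Z$ is a standard normal vector and $F$ is $b$-Lipschitz, then $\mathbf Ee^{F(Z)}\le e^{\mathbf EF(Z)+b^2/2}$.

**(F4)** (Hoeffding; see [19].) If the $a_i$ are independent, centered and in $[-L,L]$, and $\sum c_i^2=1$, then $\mathbf P(\sum c_ia_i\ge t)\le e^{-t^2/(2L^2)}$ for $t>0$.

We also use that, for $0<d\le1$, the unit ball and the unit sphere of $\mathbf R^k$ have $d$-nets with at most $(3/d)^k$ points [19].

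LEMMA 2. *Let $\zeta>0$.*

(a) *There is a matrix $W'=A'/\sqrt n$ such that $\|W-W'\|\le\zeta$ w.h.p., where $A'$ is obtained by applying a fixed bounded function to each entry of $A$, and its entries have mean 0 and variance 1.*

(b) *There is $\alpha>0$ such that w.h.p., for all $S$ with $|S|\le\alpha n$, for $I=S^c$ and all $l\le m$,*

$$\|W_{SS}\|\le\zeta,\qquad\|W_{IS}^{\top}\mathbf 1_{I,l}\|\le\zeta\sqrt n .$$

*Here $\mathbf 1_{I,l}$ is the indicator of the rows lying in blocks of $I$ of size $l$.*

*Proof.* (a) Truncate $a$ at a high level, then center and normalize it to get $a'$. The variance of $a-a'$ is as small as we wish. Apply (F1) to $A-A'$.

(b) By (a) we may assume that the entries are bounded. Each norm is at most twice the maximum of the corresponding bilinear or linear form over $1/4$-nets of unit spheres of dimension at most $m\alpha n$. By (F4), each form is too large with probability at most $e^{-cn}$, where $c>0$ does not depend on $\alpha$. For small $\alpha$ and large $n$, there are at most $e^{cn/2}$ choices of $S$, $l$ and the net points. □

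## 3. Main results

By (2), exceptional elements of large norm are approximate eigenvectors of $x\mapsto\Psi(Wx)$ when $T$ grows slowly. Our aim is to locate the approximate eigenvalues. We begin with a bound for all the Jacobians of the problem.

A *selection* on $I$ is a matrix $D:\mathbf R^{N_I}\to\mathbf R^I$ whose row $j$ either is zero or picks one coordinate of block $j$. Given $\lambda>0$, put

$$r_k=\max\bigl(1,\lambda^{-1}\sqrt{k/n}\bigr),\qquad 0\le k\le n .$$

LEMMA 3. *Let $C_1\ge1$ and $\delta,\varepsilon>0$. W.h.p. the following holds for all $I$, all selections $D$ on $I$ and all $\lambda\in[1/C_1,C_1]$. If $k$ is the rank of $D$ and $J=\mathrm{Id}-W_{II}D/\lambda$, then*

$$\tfrac12\log\det(\delta\,\mathrm{Id}+J^\top J)\le k\log r_k-\tfrac12(r_k^2-1)\lambda^2n+(m\sqrt\delta+\varepsilon)n. \tag{3}$$

*Proof.* Fix $I,D,\lambda$ and put $b=\lambda^2n$. The matrix $X=W_{II}D/\lambda$ has $k$ columns with independent centered entries of variance $1/b$. Its other columns are zero. For row and column sets with $|P|=|Q|$,

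$$\det J_{P,Q}=\sum_{U\subset P\cap Q}\pm\det X_{P\setminus U,\,Q\setminus U}.$$

Distinct monomials in this expansion are orthogonal. Hence

$$\mathbf E(\det J_{P,Q})^2\le\sum_{i=0}^k\binom ki\frac{i!}{b^i}\le3n\,r_k^{2k}e^{-(r_k^2-1)b}.$$

Indeed, if $k\le b$ each summand is at most 1. If $k>b$, the sum is at most $k!\,b^{-k}e^b\le e\sqrt k\,(k/b)^ke^{b-k}$. The Cauchy–Binet formula now gives

$$\mathbf E\det(\delta\,\mathrm{Id}+J^\top J)=\sum_{|P|=|Q|}\delta^{N_I-|P|}\,\mathbf E(\det J_{P,Q})^2\le3n(1+\sqrt\delta)^{2mn}r_k^{2k}e^{-(r_k^2-1)b}.$$

By Jensen's inequality, (3) holds in expectation with $\frac12\log(3n)$ in place of $\varepsilon n$.

Suppose first that the entries are bounded. We use the concentration argument of Guionnet and Zeitouni [7]. The left side of (3) is $\sum g(\sigma_i)$, where the $\sigma_i$ are the singular values of $J$ and $g(t)=\frac12\log(\delta+t^2)$. Since $g''$ is integrable, $g$ is a difference of two even convex Lipschitz functions. For each of these, the sum over the singular values is a convex function of $J$ with Lipschitz constant $O(\sqrt n)$ in the Frobenius norm. It is therefore a convex $O(1)$-Lipschitz function of $A$.

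By (F2), a deviation of $\varepsilon n/4$ has probability at most $Ce^{-cn^2}$. There are at most $(m+2)^n$ pairs $(I,D)$. So w.h.p. (3) holds with $\varepsilon/2$ for all pairs and all $\lambda$ in any fixed finite set.

Changing $W$ by $\zeta$ in norm, or $\lambda$ by $\zeta$, changes each side of (3) by $O(\zeta n)$, as long as the norms stay bounded. Lemma 2(a) and a fine grid for $\lambda$ complete the proof. □

The determinant will be compensated by a weight. For $r\ge1$ put

$$w_r(y^j)=\begin{cases}1,&\psi(y^j)=0,\\ r\,e^{-(r^2-1)\psi(y^j)^2/2},&\psi(y^j)>0,\end{cases}\qquad w_r(y)=\prod_jw_r(y^j).$$

For one block of size $l$ and $h\in\mathbf R^l$, let $\Gamma_{r,h}$ be the measure on $\mathbf R^l$ with density $w_r(y)\prod_i\varphi(y_i-h_i)$.

LEMMA 4. (a) *There is $c_l(r)\in[0,1]$ such that $\Gamma_{r,h}(\mathbf R^l)\le\exp(-c_l(r)\sum_ih_i)$ for all $h$.*

(b) *Let $\kappa\ge0$ and let $Z$ be standard normal in $\mathbf R^l$. The image of $\Gamma_{r,\kappa\mathbf 1}$ under $y\mapsto r\psi(y)$ is, as a measure, at most the law of $\psi(Z+\kappa\mathbf 1)$. If $r>1$, and $l\ge2$ or $\kappa>0$, its total mass is less than 1.*

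*Proof.* (a) Let $P$ be the proximal map of the convex function $(r-1)\psi^2/2$. Off finitely many hyperplanes, the map $y\mapsto z=y+(r-1)\psi(y)\nabla\psi(y)$ multiplies the largest coordinate by $r$ if that coordinate is positive, and otherwise does nothing. Its Jacobian is $r$ or 1 accordingly. Moreover $y=Pz$ and $\|z\|^2=\|y\|^2+(r^2-1)\psi(y)^2$. Since $P$ is 1-Lipschitz, this change of variables and (F3) give

$$\Gamma_{r,h}(\mathbf R^l)\le\mathbf E\exp\bigl(\langle h,PZ\rangle-\|h\|^2/2\bigr)\le\exp\langle h,\mathbf EPZ\rangle .$$

The map $P$ commutes with permutations of the coordinates, and $Pz\le z$ and $\|Pz\|\le\|z\|$. Hence $\mathbf EPZ=-c\mathbf 1$ with $0\le c\le1$.

(b) The image measure has the atom $\Phi(-\kappa)^l$ at 0, and on $u>0$ it has density

$$l\,\varphi(u-\kappa)\,\Phi(u/r-\kappa)^{l-1}e^{-(1-1/r)\kappa u}.$$

Compare this with the case $r=1$. □

The next result is our substitute for the Kac–Rice formula.

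PROPOSITION 5. *Let $C_1\ge1$ and $0<\varepsilon<1$. There are $\eta>0$, events $\Omega_n$ with $\mathbf P(\Omega_n)\to1$, and functions $p_n\ge\varphi$ with $\int p_n\to1$, such that the following holds for all large $n$.*

*Fix $I$ and condition on the entries outside $W_{II}$. Let $\lambda\in[1/C_1,C_1]$, let $h\in\mathbf R^{N_I}$ satisfy $\|h\|\le C_1\sqrt n$, and let $\mathcal X$ be a compact subset of*

$$\{x\in\mathbf R^I_+:\|x\|=\sqrt n,\ \|x\|_\infty\le n^{1/4}\}.$$

*These data may depend on the conditioned entries. Then the conditional probability that $\Omega_n$ occurs and some $x\in\mathcal X$ satisfies*

$$\|\lambda x-\Psi(W_{II}x+h)\|\le\eta\sqrt n \tag{4}$$

*is at most*

$$e^{-n}+e^{\varepsilon n}\sum_{k=0}^n\ \int_{\operatorname{dist}(\Psi(y),\lambda\mathcal X)\le\varepsilon\sqrt n}w_{r_k}(y)\prod_{i=1}^{N_I}p_n(y_i-h_i)\,dy. \tag{5}$$

*Proof.* It suffices to prove (5) with $e^{6\varepsilon n}$ in place of $e^{\varepsilon n}$, and then to replace $\varepsilon$ by $\varepsilon/6$. In this proof $C$ depends only on $m$ and $C_1$. We choose

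$$\delta,\quad\alpha,\quad\tau,\quad s,\quad\eta$$

in this order, each sufficiently small in terms of $m,C_1,\varepsilon$ and the preceding ones. In particular $m\sqrt\delta\le\varepsilon$. Let $\Omega_n$ be the event that $\|W\|\le C_0$ and that the conclusion of Lemma 3 holds. Put

$$F(y)=y-h-W_{II}\Psi(y)/\lambda,$$

and let $G_s$ be the centered normal density on $\mathbf R^{N_I}$ with covariance $s^2\,\mathrm{Id}$. Call a block of $y$ *$\tau$-tied* if two of the numbers $0,y^j_1,\dots,y^j_{m_j}$ differ by at most $\tau$.

*Step 1: one approximate solution produces many.* Suppose that $\Omega_n$ occurs and that $x\in\mathcal X$ satisfies (4). Define $\bar y$ by

$$\bar y^j_i=\min\bigl((W_{II}x+h)^j_i,\ \lambda x_j\bigr).$$

Then

$$0\le\Psi(\bar y)\le\lambda x,\qquad\|\Psi(\bar y)-\lambda x\|\le\eta\sqrt n,\qquad\|\bar y-W_{II}x-h\|\le\eta\sqrt{mn}.$$

Hence $\|F(\bar y)\|\le C\eta\sqrt n$.

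Choose a selection $D$ with $D\bar y=\Psi(\bar y)$, whose row $j$ is zero exactly when $\psi(\bar y^j)=0$. Let $k$ be its rank, and put

$$J=\mathrm{Id}-W_{II}D/\lambda,\qquad\Delta=\det(\delta\,\mathrm{Id}+J^\top J)^{1/2}.$$

Let $\ell$ be the number of $\tau$-tied blocks of $\bar y$. We have

$$F(\bar y+u)=F(\bar y)+Ju-W_{II}\xi(u)/\lambda,\qquad\xi(u)=\Psi(\bar y+u)-\Psi(\bar y)-Du .$$

Always $|\xi_j(u)|\le2\|u^j\|$. Moreover $\xi_j(u)=0$ if block $j$ of $\bar y$ is not $\tau$-tied and $\|u^j\|\le\tau/2$.

Let $u$ be an auxiliary centered normal vector with covariance $s^2(\delta\,\mathrm{Id}+J^\top J)^{-1}$. Its coordinates have variance at most $s^2/\delta$. Using fourth moments for the untied blocks, we get

$$\mathbf E\|Ju\|^2\le s^2mn,\qquad\mathbf E\|u\|^2\le\frac{s^2mn}\delta,\qquad\mathbf E\|\xi(u)\|^2\le Cs^2\Bigl(\frac\ell\delta+\frac{ns^2}{\delta^2\tau^2}\Bigr).$$

For large $n$, with probability at least $1/2$, each of the three quantities is at most eight times its bound and $\|u\|_\infty\le n^{1/4}$. Let $\mathcal U$ be the corresponding set of points $\bar y+u$. On $\mathcal U$,

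$$\frac{\|F(\bar y+u)\|^2-\|Ju\|^2}{2s^2}\le C(b+b^2)n,\qquad b=\frac\eta s+\sqrt{\frac\ell{\delta n}}+\frac s{\delta\tau}.$$

The density of $u$ is at most $\Delta\,G_s(Ju)$. Therefore

$$\int_{\mathcal U}G_s(F(y))\,dy\ge\tfrac12\Delta^{-1}e^{-C(b+b^2)n}. \tag{6}$$

Put $\varepsilon_1=\eta+s\sqrt{8m/\delta}\le\varepsilon$. The set $\mathcal U$ lies in

$$\mathcal V=\bigl\{y:\|y-h\|\le(C_0+1)\sqrt n,\ \ \|\Psi(y)\|_\infty\le(C_1+1)n^{1/4},\ \ \operatorname{dist}(\Psi(y),\lambda\mathcal X)\le\varepsilon_1\sqrt n\bigr\},$$

which does not depend on $W_{II}$. Also, since $s$ is small, each $\bar y+u\in\mathcal U$ has at most $\alpha n/2$ blocks with $\|u^j\|>\tau/2$.

*Step 2: two cases.* Suppose that $\ell\le\alpha n$. Then $C(b+b^2)\le\varepsilon$. For $y\in\mathcal U$, the vector $\Psi(y)$ has at least $k-2\alpha n$ positive coordinates, and $\|\Psi(y)\|^2\le\lambda^2n+C\varepsilon_1n$. Since $r_k\le C_1$, inequality (3) gives $w_{r_k}(y)\ge\Delta e^{-3\varepsilon n}$. By (6),

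$$2e^{4\varepsilon n}\sum_{k=0}^n\int_{\mathcal V}w_{r_k}(y)G_s(F(y))\,dy\ge1. \tag{7}$$

Suppose instead that $\ell>\alpha n$. Then $\mathcal U$ lies in the set $\mathcal V'$ of points of $\mathcal V$ with at least $\alpha n/2$ blocks that are $2\tau$-tied. We have $\Delta\le C^n$ and $b\le2+\delta^{-1/2}$. So (6) gives

$$e^{Kn}\int_{\mathcal V'}G_s(F(y))\,dy\ge1, \tag{8}$$

where $K$ depends only on $m,C_1,\delta$.

*Step 3: expectations.* Fix $y\in\mathcal V$ and put $v=\Psi(y)/\lambda$. The rows of $W_{II}$ are independent, so

$$\mathbf EG_s(F(y))=\prod_iq_v(y_i-h_i),$$

where $q_v$ is the density of $n^{-1/2}\sum a_jv_j+sZ$. Here the $a_j$ are independent copies of $a$, and $Z$ is an independent standard normal variable.

Let $\varphi_\sigma$ be the centered normal density of variance $\sigma^2=\|v\|^2/n+s^2$. Lindeberg's replacement argument, applied to translates of $\varphi_s$, gives

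$$\sup_t|q_v(t)-\varphi_\sigma(t)|=O\Bigl(n^{-3/2}\sum|v_j|^3\Bigr)=O(n^{-1/4}).$$

Chebyshev's inequality gives $q_v(t)=O((1+t^2)^{-1})$. Both bounds are uniform in $y$ and in the data. With a constant $C'$ valid for both, put

$$p_n(t)=\varphi(t)+C'\min\bigl(n^{-1/4},(1+t^2)^{-1}\bigr).$$

Then $\int p_n\to1$. We have $|\sigma^2-1|\le\varepsilon_2:=C\varepsilon_1+s^2\le1/2$, so $q_v(t)\le e^{\varepsilon_2(1+t^2)}p_n(t)$. As $\|y-h\|\le(C_0+1)\sqrt n$ and $\varepsilon_2$ is small,

$$\mathbf EG_s(F(y))\le e^{\varepsilon n}\prod_ip_n(y_i-h_i)\qquad(y\in\mathcal V). \tag{9}$$

By Markov's inequality and (9), the probability of (7) is at most the second term of (5), with $e^{6\varepsilon n}$ as its factor.

Under the product density in (9), for large $n$ each block has total mass at most 2, and its $2\tau$-tied part has mass at most $C\tau$, whatever $h$ is. So (8) has probability at most $e^{(K+1)n}4^n(C\tau)^{\alpha n/2}$. This is at most $e^{-n}$ by the choice of $\tau$. □

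DEFINITION 2. Fix $C_1\ge1$. A triple $(x,\lambda,\kappa)$ is *$\eta$-exceptional* if $x\in\mathbf R^n_+$, $\|x\|=\sqrt n$, $\lambda\in[1/C_1,C_1]$, $\kappa\in[0,C_1]$ and

$$\|\lambda x-\Psi(Wx+\kappa\mathbf 1)\|\le\eta\sqrt n. \tag{10}$$

If a few coordinates carry much of the norm of $x$, then $Wx$ need not be close to normal. We show that this does not happen for exceptional triples.

PROPOSITION 6. *For $C_1\ge1$ and $0<\gamma<1$ there are $R,\eta>0$ such that w.h.p. every $\eta$-exceptional triple satisfies*

$$\sum_{j:\,x_j>R}x_j^2\le\gamma^2n .$$

*Proof.* Put $\zeta=\gamma/(10C_1)$. Take $W'$ from Lemma 2(a), and let $L\ge1$ bound the entries of $A'$. Set

$$c=\frac{\zeta^2}{2L^2},\qquad t_0=\frac{C_0+1}{6\zeta},\qquad\varepsilon=\min\Bigl(\frac c4,\ \frac\zeta{C_1(C_0+1)}\Bigr).$$

Apply Proposition 5 with this $\varepsilon$ and with $C_1'=t_0(C_0+C_1\sqrt m)$ in place of $C_1$. Call the resulting tolerance $\eta'$, and put $\eta=\min(\zeta,\eta'/(2t_0))$. Finally choose a small $\alpha\le(\zeta/C_1)^2$ and put $R=\alpha^{-1/2}$.

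We work on the event that $\Omega_n$ occurs, $\|W-W'\|\le\zeta$, and Lemma 2(b) holds with $\min(\zeta,\varepsilon/(mt_0))$ in place of $\zeta$.

Suppose that a triple violates the conclusion. Put $S=\{j:x_j>R\}$ and $I=S^c$, so that $|S|\le\alpha n$. The blocks of (10) in $S$ give

$$10\zeta\sqrt n\le\lambda\|x_S\|\le\|W_{SI}x_I\|+\|W_{SS}x_S\|+\kappa\sqrt{|S|}+\eta\sqrt n\le\|W'_{SI}x_I\|+4\zeta\sqrt n .$$

Hence $t:=\sqrt n/\|x_I\|$ lies in $[1,t_0]$. Put $z=tx_I$. Then $\|z\|=\sqrt n$ and, for large $n$, $\|z\|_\infty\le t_0R\le n^{1/4}$. For some $\xi$ in a fixed $1/2$-net of the unit sphere of $\mathbf R^{N_S}$,

$$\langle\xi,W'_{SI}z\rangle\ge3\zeta\sqrt n. \tag{11}$$

The blocks of (10) in $I$ show that $z$ satisfies (4), with tolerance $\eta'/2$, for

$$h=W_{IS}v+\kappa'\mathbf 1,\qquad v=tx_S,\quad\kappa'=t\kappa .$$

Replace $\lambda$, $\kappa'$ and $v/\sqrt n$ by points of fixed nets of mesh $\eta'/(2C_0+4)$ in $[1/C_1,C_1]$, in $[0,t_0C_1]$ and in the ball of radius $t_0$ of $\mathbf R^S$. Then (4) holds with tolerance $\eta'$. Since $\alpha$ was chosen last, we may assume that there are at most $e^{\varepsilon n}$ choices of $(S,\xi,\lambda,\kappa',v)$ for large $n$.

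Fix one choice. Let $\mathcal X$ be the set of $z\ge0$ with $\|z\|=\sqrt n$ and $\|z\|_\infty\le n^{1/4}$ that satisfy (11). The vector $h$ depends only on $W_{IS}$, and $\mathcal X$ only on $W_{SI}$. These two submatrices and $W_{II}$ are independent. Put $b_j=c_{m_j}(r)\sum_ih^j_i$ for $j\in I$. On our event,

$$\|h\|\le C_1'\sqrt n,\qquad\sum_{j\in I}b_j\ge-\varepsilon n\ \text{ for all }r\ge1,\qquad\|W'_{SI}\|\le C_0+1. \tag{12}$$

The middle inequality follows from Lemma 2(b) and $\kappa'\ge0$. Conditions (12) do not involve $W_{II}$. We apply (5) when they hold, and average over $W_{SI}$.

If $\operatorname{dist}(\Psi(y),\lambda\mathcal X)\le\varepsilon\sqrt n$ and $\|W'_{SI}\|\le C_0+1$, then

$$\langle\xi,W'_{SI}\Psi(y)\rangle\ge2\zeta\lambda\sqrt n\ge\zeta\|\Psi(y)\|>0 .$$

For fixed $y$ this has probability at most $e^{-cn}$, by (F4). By Lemma 4(a), for $1\le r\le C_1$,

$$\int w_r(y)\prod_ip_n(y_i-h_i)\,dy\le\prod_{j\in I}(e^{-b_j}+\delta_n)\le e^{\varepsilon n+o(n)},$$

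where $\delta_n=C_1((\int p_n)^m-1)\to0$. The last inequality uses (12), the bound $\sum b_j^2=O(n)$, and the fact that $\sup_b\log(1+\delta_ne^b)/(1+b^2)\to0$.

Summing over all choices, the probability of a violation on our event is at most

$$e^{\varepsilon n}\bigl(e^{-n}+(n+1)e^{(2\varepsilon-c)n+o(n)}\bigr),$$

which tends to zero. □

For $\kappa\ge0$, let $Y_\kappa$ be a random variable equal to $\max(0,\kappa+Z_1,\dots,\kappa+Z_l)$ with probability $\pi_l$. The function $\kappa\mapsto\mathbf EY_\kappa^2$ is continuous, strictly increasing and unbounded, and $\mathbf EY_0^2=\mu_c^2$.

THEOREM 7. *Let $C_1\ge1$ and $\varepsilon>0$. Let $\chi$ be either $\chi(t)=t^2$ or a bounded Lipschitz function. There is $\eta>0$ such that w.h.p. every $\eta$-exceptional triple has the following properties:*

(i) $\lambda^2\le\mathbf EY_\kappa^2+\varepsilon$;

(ii) *if $\pi_1<1$ or $\kappa\ge\varepsilon$, then $\bigl|\frac1n\sum_j\chi(\lambda x_j)-\mathbf E\chi(Y_\kappa)\bigr|\le\varepsilon$.*

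*Proof.* We treat the two assertions in parallel, taking $\chi(t)=t^2$ for (i). The number $\omega=\frac1n\sum\chi(\lambda x_j)$ lies in a fixed compact interval, and it equals $\lambda^2$ when $\chi(t)=t^2$. Let $\mathcal K$ be the compact set of pairs $(\kappa,\omega)$, in their respective ranges, defined as follows:

- for (i), $\omega\ge\mathbf EY_\kappa^2+\varepsilon$;
- for (ii), $|\omega-\mathbf E\chi(Y_\kappa)|\ge\varepsilon$, and also $\kappa\ge\varepsilon$ if $\pi_1=1$.

For $|\vartheta|\le1/4$ consider the continuous function

$$\Lambda(r,\kappa,\vartheta)=\sum_l\pi_l\log\int_{\mathbf R^l}e^{\vartheta\chi(\psi(y))}\,d\Gamma_{r,\kappa\mathbf 1}(y).$$

We claim that for some $c>0$,

$$\min_{|\vartheta|\le1/4}\bigl(\Lambda(r,\kappa,\vartheta)-\vartheta\omega\bigr)\le-c\qquad\text{for }(\kappa,\omega)\in\mathcal K,\ 1\le r\le C_1. \tag{13}$$

By compactness it suffices to show that each minimum is negative. The function $\Lambda(1,\kappa,\cdot)$ vanishes at 0 and has derivative $\mathbf E\chi(Y_\kappa)$ there. This settles $r=1$, with a positive $\vartheta$ in case (i). Let $r>1$. In case (i), Lemma 4(b) gives $\Lambda(r,\kappa,\vartheta)\le\Lambda(1,\kappa,\vartheta)$ for $\vartheta\ge0$. In case (ii), it gives $\Lambda(r,\kappa,0)<0$. This proves (13).

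Below, $C$ depends only on $m$, $C_1$ and $\chi$. Take $\varepsilon'$ small in terms of $c$ and $C$. Let $\eta'$ be given by Proposition 5 for $\varepsilon'$ and the constant $\sqrt m\,C_1$. Take $\gamma\le1/2$ with $C\gamma\le\min(\varepsilon',\eta')$. Then take $R$ and $\eta\le\gamma$ from Proposition 6.

Suppose that an $\eta$-exceptional triple has $(\kappa,\omega)\in\mathcal K$. Set the coordinates of $x$ exceeding $R$ to zero and rescale to norm $\sqrt n$. On the event of Proposition 6, the resulting vector $x'$ satisfies $\|x'-x\|\le2\gamma\sqrt n$ and $\|x'\|_\infty\le2R$. Replace $\lambda$ and $(\kappa,\omega)$ by points of fixed finite $\gamma$-nets of $[1/C_1,C_1]$ and $\mathcal K$. Then $x'$ satisfies (4) with $I=\{1,\dots,n\}$, $h=\kappa\mathbf 1$ and tolerance $\eta'$. It belongs to

$$\mathcal X=\Bigl\{z\ge0:\|z\|=\sqrt n,\ \|z\|_\infty\le2R,\ \Bigl|\tfrac1n\sum_j\chi(\lambda z_j)-\omega\Bigr|\le\varepsilon'\Bigr\}.$$

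It remains to show that (5) tends to zero for each choice of the net points.

For $r=r_k$ choose $\vartheta$ by (13). Put $g=\min(\vartheta\chi,K)$, where $K=\max_{[0,2C_1R]}|\chi|$. Then $g=\vartheta\chi$ on $[0,2C_1R]$. Also $|g(t)-g(t')|\le C(1+t+t')|t-t'|$ for $t,t'\ge0$, with $C$ independent of $R$. By the Cauchy–Schwarz inequality,

$$\sum_jg(\psi(y^j))\ge(\vartheta\omega-C\varepsilon')n$$

on the domain of integration in (5). So the integral is at most

$$e^{(-\vartheta\omega+C\varepsilon')n}\prod_j\int e^{g(\psi(y^j))}w_r(y^j)\prod_ip_n(y^j_i-\kappa)\,dy^j .$$

Since $e^gw_r$ is bounded, replacing $p_n$ by $\varphi$ changes each factor by $o(1)$, uniformly in $r$. As $g\le\vartheta\chi$, the whole expression is at most

$$\exp\bigl(n(\Lambda(r,\kappa,\vartheta)-\vartheta\omega+C\varepsilon'+o(1))\bigr).$$

By (13) and the choice of $\varepsilon'$, the bound (5) tends to zero. □

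We can now determine the threshold.

THEOREM 8. *Let $\mu>\mu_c$. There is $\beta>0$, independent of $n$, such that w.h.p. the following holds for every continuous $T:\mathbf R^n_+\to\mathbf R^N$ with*

$$\limsup_{\|x\|\to\infty}\|T(x)\|/\|x\|\le\beta .$$

*The function $f_T$ satisfies condition $(\theta)$, it has no exceptional family of elements, and $NCP(f_T)$ has a solution.*

*Proof.* Apply Theorem 7(i) with $C_1=\max(1/\mu,C_0+1)$ and $\varepsilon=(\mu^2-\mu_c^2)/2$. We may assume that $\eta\le1$. Put $\beta=\eta/2$.

Let $x$ be an exceptional element so large that $\|T(x)\|\le\eta\|x\|$. By (2),

$$\|\lambda x-\Psi(Wx)\|\le\eta\|x\|$$

for some $\lambda>\mu$, and hence $\lambda\le C_0+1$. The triple $(\sqrt n\,x/\|x\|,\lambda,0)$ is $\eta$-exceptional. Therefore $\mu^2<\lambda^2\le\mu_c^2+\varepsilon$, a contradiction. The exceptional elements thus form a bounded set, and Proposition 1 applies. □

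The map $T$ may depend on $A$ in any way.

THEOREM 9. *Let $0<\mu<\mu_c$ and $\nu\ge0$, and suppose that $\pi_1<1$ or $\nu>0$. Put*

$$T(x)=-\Bigl(1+\frac\nu n\sum_jx_j\Bigr)\mathbf 1 .$$

*Then w.h.p. $NCP(f_T)$ has no solution, and $f_T$ has a regular exceptional family of elements.*

*Proof.* The origin is not a solution. If $x\neq0$ is one, put $z=\sqrt n\,x/\|x\|$. By (2),

$$\mu z=\Psi(Wz+\kappa\mathbf 1),\qquad\kappa=\frac{\sqrt n}{\|x\|}+\frac\nu n\sum_jz_j. \tag{14}$$

Taking norms gives $\kappa\le\mu+C_0$. So $(z,\mu,\kappa)$ is $0$-exceptional for $C_1=\max(1/\mu,\mu+C_0)$. Proposition 6 with $\gamma=1/2$ gives $\sum z_j\ge3n/(4R)$, and hence $\kappa\ge3\nu/(4R)$.

Choose $\varepsilon<\mu_c^2-\mu^2$, with $\varepsilon\le3\nu/(4R)$ if $\nu>0$. Theorem 7(ii) with $\chi(t)=t^2$ gives

$$\mu^2\ge\mathbf EY_\kappa^2-\varepsilon\ge\mu_c^2-\varepsilon,$$

a contradiction. The last assertion follows from the alternative theorem. □

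REMARK. The map $T$ in Theorem 9 has $\limsup\|T(x)\|/\|x\|\le\nu\sqrt m$. So, for all block proportions, the conclusion of Theorem 8 fails for every $\beta>0$ when $0<\mu<\mu_c$.

## 4. Application to fixed point theory

Section 4 of [11] derives a theorem of Altman type from the absence of exceptional families. Here the same method gives a sharp fixed point theorem. It also gives a statement of Perron–Frobenius type, although $W$ has entries of both signs.

THEOREM 10. (a) *Let $0<\sigma<1/\mu_c$. There is $\beta>0$ such that w.h.p. every continuous $g:\mathbf R^n_+\to\mathbf R^n_+$ with*

$$\limsup_{\|x\|\to\infty}\|g(x)-\sigma\Psi(Wx)\|/\|x\|\le\beta$$

*has a fixed point.*

(b) *If $\pi_1<1$ and $\sigma>1/\mu_c$, then w.h.p. the map $x\mapsto\sigma\Psi(Wx+\mathbf 1)$ has no fixed point.*

(c) *Let $\pi_1<1$ and $0<\varepsilon<\mu_c/2$. W.h.p. the equation $\Psi(Wx)=\lambda x$ has a solution with $x\ne0$ and $\lambda\ge\varepsilon$, and every such solution satisfies $|\lambda-\mu_c|\le\varepsilon$.*

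*Proof.* (a) The solutions of $NCP(\mathrm{Id}-g)$ are the fixed points of $g$. Its exceptional elements satisfy $g(x)=(1+t)x$ with $t>0$. Argue as in Theorem 8, with $\mu=1/\sigma$, $\lambda=(1+t)/\sigma$ and $\beta=\sigma\eta/2$.

(b) This is Theorem 9 with $\mu=1/\sigma$ and $\nu=0$.

(c) Theorem 9 with $\mu=\mu_c-\varepsilon$ and $\nu=0$ gives points $x^r$ with $\|x^r\|=r$ and $(\mu+t_r)x^r=\Psi(Wx^r+\mathbf 1)$, where $t_r>0$. Divide by $r$ and let $r\to\infty$ along a suitable sequence. This gives a solution with $\lambda\ge\mu>\varepsilon$. Every solution has $\lambda\le C_0$, so the second assertion follows from Theorem 7(ii) with $\kappa=0$ and $\chi(t)=t^2$. □

## 5. Application to the Generalized Linear Complementarity Problem

The problem $GLCP(M,q)$ of Cottle and Dantzig [4] asks for $x\ge0$ with $Mx+q\ge0$ and

$$x_j\prod_{i=1}^{m_j}(Mx+q)^j_i=0\qquad(j=1,\dots,n).$$

It is $NCP(f_T)$ for the constant map $T=q$. We call $M$ a *$Q$-matrix* if this problem is solvable for every $q\in\mathbf R^N$.

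THEOREM 11. (a) *Let $\mu>\mu_c$. Then w.h.p. $M$ is a $Q$-matrix. Define $\kappa_*>0$ by $\mathbf EY_{\kappa_*}^2=\mu^2$. For every $\varepsilon>0$ and every bounded Lipschitz $\chi$, w.h.p. all solutions $x$ of $GLCP(M,-\mathbf 1)$ satisfy*

$$\Bigl|\frac{\|x\|}{\sqrt n}-\frac1{\kappa_*}\Bigr|\le\varepsilon,\qquad\Bigl|\frac1n\sum_j\chi(x_j)-\mathbf E\chi\Bigl(\frac{Y_{\kappa_*}}{\mu\kappa_*}\Bigr)\Bigr|\le\varepsilon .$$

(b) *Let $0<\mu<\mu_c$ and $\pi_1<1$. Then w.h.p. $GLCP(M,-\mathbf 1)$ has no solution, so $M$ is not a $Q$-matrix.*

(c) *Let $0<\mu<\mu_c$ and $\pi_1=1$. For every $\nu>0$, w.h.p. $M-(\nu/n)\mathbf 1\mathbf 1^\top$ is not a $Q$-matrix. For every $K>0$, w.h.p. $GLCP(M,-\mathbf 1)$ has no solution with $\|x\|\le K\sqrt n$.*

*Proof.* Part (b) and the other assertions about $Q$-matrices follow from Theorems 8 and 9. A solution $x$ of $GLCP(M,-\mathbf 1)$ gives the $0$-exceptional triple (14), with $\nu=0$ and $\kappa=\sqrt n/\|x\|$.

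In (a), Theorem 7(i) with a small tolerance gives $\kappa\ge\kappa_*/2$. So Theorem 7(ii) applies. With the function $t^2$ it shows that $\kappa$ is arbitrarily close to $\kappa_*$. Since $x=z/\kappa$, applying it to $t\mapsto\chi(t/(\mu\kappa_*))$ gives the second inequality.

In (c), the bound $\|x\|\le K\sqrt n$ means that $\kappa\ge1/K$. Theorem 7(ii) then contradicts $\mu<\mu_c$. □

EXAMPLES

(1) If every block has two rows, then $\mu_c^2=\frac34+\frac1{2\pi}$, so $\mu_c\approx0.9535$. The probability that $M$ is a $Q$-matrix tends to 1 for $\mu>\mu_c$ and to 0 for $0<\mu<\mu_c$. This holds, for instance, when $A$ consists of independent random signs.

(2) Let $A$ be square and Gaussian, and let $1/\sqrt2<\mu<1$. The maximum of $\langle x,Wx\rangle$ over nonnegative unit vectors tends to 1 [14], and so does the largest real eigenvalue of $W$ [15]. Hence w.h.p. $M$ is neither copositive nor a $P_0$-matrix. Karamardian's condition for $Mx+q$ implies copositivity, so it fails for every $q$. By Theorem 8, condition $(\theta)$ holds for every $q$.

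REMARK. When $\pi_1=1$, our proof does not decide whether the unperturbed matrix $M$ is a $Q$-matrix below $\mu_c$. The reason is that the mass in Lemma 4(b) is exactly 1 for $l=1$ and $\kappa=0$.

## 6. Application to Lotka–Volterra systems

Let $A$ be square and consider

$$\dot x_j=x_j\Bigl(b_j-x_j+\frac{(Ax)_j}{\mu\sqrt n}\Bigr),\qquad j=1,\dots,n .$$

An equilibrium $x\ge0$ is *non-invadable* if the expression in parentheses is nonpositive for every $j$.

COROLLARY 12. *Under the standing assumption, let $\mu>1/\sqrt2$. W.h.p. the system has a non-invadable equilibrium for every $b\in\mathbf R^n$. For $b=\mathbf 1$, the empirical distribution of the coordinates converges weakly in probability, uniformly over all such equilibria, to the law of $(1+Z/\kappa_*)_+$. Here $Z$ is standard normal and $\kappa_*>0$ solves $\mathbf E(\kappa_*+Z)_+^2=\mu^2$.*

*Proof.* A point $x$ is a non-invadable equilibrium exactly when $x/\mu$ solves $GLCP(M,-b)$. Apply Theorem 11(a) with $m=1$. □

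This is the truncated normal law predicted in [2, 3, 6] for centered independent interactions. The corollary makes no claim about uniqueness or dynamical stability.
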